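# Lemke's Method—Joining the Arcs of a Compound Node

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When LCP$(d,M)$ is nondegenerate, the solutions of the linear complementarity problems LCP$(q+\vartheta d,M)$ form a graph. A generic perturbation of $q$ breaks up each node of this graph by joining its arcs in pairs, and we ask which arcs can be so joined. It is shown that, if $M$ and $d$ are in general position, any two arcs at a node whose supports differ in $r$ indices are linked by a chain of at most $r$ pairings, each due to a lexical perturbation. The bound is sharp. Moreover, where more than two arcs meet, every arc has at least two possible partners. Without general position both statements can fail, even when all generic perturbations of $q$ are allowed, but they remain true for arbitrary tie-breaking. The same argument gives two global results. If $M$ is strictly semimonotone and $q$ is generic, every solution of LCP$(q,M)$ with $r\ge1$ positive elements is found by at most $r$ consecutive runs of Lemke's algorithm with suitable positive covering vectors. In a generic bimatrix game, every equilibrium in which each player uses $r$ strategies is linked to the artificial equilibrium by at most $r$ Lemke paths.

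## 1. INTRODUCTION

Given a square matrix $M$ and a vector $q$ of order $n$, the problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad w=Mx+q\ge0,\qquad x^Tw=0. \tag{1}$$

Lemke's algorithm [8] embeds it in the family LCP$(q+\vartheta d,M)$, where $d>0$ is the *covering vector*. The algorithm starts on the *primary ray*, where $x=0$ and $\vartheta$ is large, and follows solutions until it reaches $\vartheta=0$ or another ray.

Broyden [4] described the whole solution set of this family. Under a nondegeneracy assumption on $M$ and $d$ it is a graph whose nodes are the degenerate solutions. The arcs at a node correspond to the solutions of two auxiliary problems LCP$(\pm h,G)$, where $G$ is a Schur complement of $M$. Their number is even, and the node is *compound* if it exceeds two.

The usual way to pass a compound node is to perturb $q$, lexically [6] or otherwise, and this joins the arcs in pairs. Broyden ends by considering a node with four arcs, two of which lead to solutions. Depending on how the pairs fall, the algorithm either finds a solution or stops on a ray. This suggests the following question. Is there always a choice, or can the arcs of a node fall into groups that no perturbation mixes? If they cannot, how many pairings are needed to get from one arc to another?

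We show that in general position there are no such groups, and that the number of pairings needed is at most the number of indices in which the two supports differ (Theorem 2). Under Broyden's assumption alone, the same holds for tie-breaking (Theorem 3) but not for perturbation (Theorem 4).

The argument also bears on an older subject, the accessibility of solutions. The Lemke–Howson algorithm [9] can be restarted from any equilibrium of a bimatrix game, but the resulting network of paths need not be connected. The standard example is Wilson's, reported by Shapley [10]; see also [1, 3, 11, 13]. Theobald [12] found inaccessible equilibria even in games of rank one. Balthasar [2] showed that single runs of the more flexible algorithm of van den Elzen and Talman can miss an equilibrium of positive index. We show that, for generic data, restarts with lexical vectors miss nothing, either for strictly semimonotone matrices (Theorem 5) or for games (Theorem 7). We have not found such a connectivity result, or a bound on the number of restarts, in the literature.

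Lexical covering vectors are not new. With one of them Lemke's method becomes essentially the variable dimension algorithm of Van der Heyden [15]; see also Todd [14]. The idea that the path then moves through nested principal subproblems, which underlies Lemma 2, comes from that algorithm. What we add is a way of changing the order of the subproblems between runs so that progress is forced. A recursion on dimension was also used by Diener [5] to connect the critical points of a smooth function.

NOTE. We write $e_j$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\triangle$ for symmetric difference. Subvectors and principal submatrices are indexed by sets.

## 2. THE RESOLUTIONS OF A NODE

Let $G$ and $h$ have order $k$, and let $N=\{1,\dots,k\}$. For $V\subseteq N$, let $C_V$ be the matrix whose $i$th column is that of $-G$ if $i\in V$ and is $e_i$ otherwise. Following [4], LCP$(h,G)$ is *nondegenerate* if every $C_V$ is nonsingular and no $C_V^{-1}h$ has a zero element. We call $V$ *terminal* if $C_V$ is nonsingular and $C_V^{-1}h$ is strictly positive or strictly negative. The terminal sets are the supports of the nondegenerate solutions of LCP$(\pm h,G)$ that have nonsingular $C_V$.

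Suppose that LCP$(d,M)$ is nondegenerate, and consider a node at $\vartheta=\vartheta_0$. Partition the indices into three blocks, on which respectively $x>0$, $x=w=0$ and $w>0$ at the node, and put

$$G=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad h=d_2-M_{21}M_{11}^{-1}d_1 .$$

By [4, Theorems 1–6], LCP$(h,G)$ is nondegenerate and the arcs at the node correspond to the terminal sets. We identify the two.

Now replace $q$ by $q+\delta p$, with $\delta>0$ small. Near the node we have $w_1=0$ and $x_3=0$. Eliminating $x_1$, dividing by $\delta$ and renaming the variables leaves

$$w=Gx+th+y,\qquad x\ge0,\quad w\ge0,\quad x^Tw=0, \tag{2}$$

where $t=(\vartheta-\vartheta_0)/\delta$ is unrestricted and $y=p_2-M_{21}M_{11}^{-1}p_1$. Every $y$ arises in this way, so our question concerns (2).

Call $y$ *regular* if it is not a linear combination of fewer than $k$ columns of $[I,\,-G,\,h]$. The *cell* $V$ is the set of solutions of (2) with $x_i=0$ for $i\notin V$ and $w_i=0$ for $i\in V$. The following lemma is standard. We state it for matrices that may have zero principal minors, since these occur in Section 5.

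**LEMMA 1.** *Suppose that LCP$(0,G)$ has only the zero solution, that $h$ is not a combination of fewer than $k$ columns of any one $C_V$, and that $y$ is regular. Then every nonempty cell is a segment of positive length or a half-line, and the cell $V$ is a half-line if and only if $V$ is terminal. At each endpoint of a cell $V$ there is exactly one $i$ with $x_i=w_i=0$, and the point is also an endpoint of the cell $V\triangle\{i\}$. Cells meet in no other way.*

*Proof.* By regularity, at any solution the columns of the nonzero variables span $\mathbb R^k$. A cell involves $k+1$ variables, so it lies on a line, and at most one of these variables vanishes at any of its points. If $x_i=w_i=0$, the other $k$ columns form a basis, and either $x_i$ or $w_i$ may be increased from zero. No cell is a whole line, since $h\ne0$.

The direction of a half-line is a nonzero solution of (2) with $y=0$. It has $t\neq0$ by the first hypothesis, so $h$ or $-h$ is a nonnegative combination of the columns of $C_V$. By the second hypothesis $V$ is terminal. Conversely, if $V$ is terminal then $C_V^{-1}(y+th)>0$ for all large $|t|$ of one sign. ∎

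The hypotheses on $G$ and $h$ hold whenever LCP$(h,G)$ is nondegenerate. By the lemma, the solutions of (2) form disjoint closed polygons and *paths*, and each path joins two distinct terminal sets. We say that $y$ *pairs* these two sets.

For $i\notin V$, the common endpoint of the cells $V$ and $V\cup\{i\}$, if there is one, is the *simple node* $(V,i)$. Let $D$ consist of the $k-1$ columns that $C_V$ and $C_{V\cup\{i\}}$ have in positions other than $i$, followed by $-h$. Then $(V,i)$ is present if and only if $D$ is nonsingular and the first $k-1$ elements of $D^{-1}y$ are positive. The last element is the value of $t$.

## 3. DESCENT THROUGH PRINCIPAL SUBPROBLEMS

For an ordering $\pi=(j_1,\dots,j_k)$ of $N$, define the *lexical vector*

$$y_\pi=\varepsilon e_{j_1}+\varepsilon^2e_{j_2}+\dots+\varepsilon^ke_{j_k}. \tag{3}$$

Here $\varepsilon>0$ is so small that each of the finitely many nonzero polynomials in $\varepsilon$ met below has the sign of its lowest term. In particular $y_\pi$ is regular. Let $\Gamma_\pi$ be the solution set of (2) for $y=y_\pi$.

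A nonempty set $S\subseteq N$ is *critical* if $G_{SS}u=h_S$ has a solution with $u>0$ or $u<0$. Every nonempty terminal set is critical. In this section we assume:

**(H1)** $h$ is not a combination of fewer than $k$ columns of $[I,-G]$.

**(H2)** LCP$(y,G)$ has only the zero solution when $y=0$, and also when $y\ge0$ and $y$ vanishes on some critical set.

Lemma 1 then applies. Moreover, $G_{SS}$ is nonsingular when $S$ is critical. Otherwise $h_S$ would be a combination of fewer than $|S|$ columns of $G_{SS}$, and adjoining the $e_j$ with $j\notin S$ would contradict (H1).

An ordering *ends with* $S$ if its last $|S|$ terms are the elements of $S$. Two orderings *agree outside* $S$ if both end with $S$ and they list $N\setminus S$ in the same order. A simple node $(V,i)$ is *inside* $S$ if $V\cup\{i\}\subseteq S$, and *outside* $S$ otherwise.

**LEMMA 2.** *Assume (H1) and (H2). Let $S$ be critical, and let $\pi$ end with $S$.*

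(a) *If $\pi'$ agrees with $\pi$ outside $S$, then $\Gamma_\pi$ and $\Gamma_{\pi'}$ have the same simple nodes outside $S$.*

(b) *If $\emptyset\ne V\subseteq S$, and the cell $V$ of $\Gamma_\pi$ is a half-line or has an endpoint outside $S$, then $V$ is critical.*

(c) *The cell $S$ of $\Gamma_\pi$ has an endpoint inside $S$.*

*Proof.* Let $l=k-|S|$, and let $y'$ be the sum of the first $l$ terms of (3). Thus $y'$ is zero on $S$ and positive elsewhere.

(a) Let $(V,i)$ be a simple node of $\Gamma_\pi$ outside $S$, with matrix $D$. The first $k-1$ elements of $D^{-1}y'$ are nonnegative, since a negative lowest term would persist in $D^{-1}y_\pi$. Hence $D^{-1}y'$ gives a solution $(x,w,t)$ of (2) for $y=y'$, with $w_j=0$ for all $j\in V\cup\{i\}$.

If $t=0$, then (H2) gives $x=0$ and $w=y'$. This is impossible, because $V\cup\{i\}$ contains an index not in $S$. So $t\ne0$, and for some $j\notin S$ the last element of $D^{-1}e_j$ is nonzero.

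No other element of $D^{-1}e_j$ can vanish, for then $h$ would be a combination of $e_j$ and $k-2$ columns of $[I,-G]$, contrary to (H1). Each of the first $k-1$ elements of $D^{-1}y'$ is therefore a nonzero polynomial in $\varepsilon$ of degree at most $l$, and so is positive. Since $y_{\pi'}-y'$ contains only higher powers of $\varepsilon$, the node $(V,i)$ is present in $\Gamma_{\pi'}$. The converse follows by symmetry.

(b) If the cell is a half-line, then $V$ is terminal and hence critical. Otherwise the endpoint in question is $(V,i)$ for some $i\notin S$. The solution found in (a) has $x_V>0$ and $t\ne0$. Since $y'_V=0$, it satisfies $G_{VV}x_V+th_V=0$, so $V$ is critical.

(c) Since $S$ is critical, $C_S$ is nonsingular and the elements of $b=C_S^{-1}h$ indexed by $S$ are nonzero and of one sign. Also $C_S^{-1}y'=y'$. The cell $S$ is therefore given by $z(t)\ge0$, where

$$z(t)=C_S^{-1}(y_\pi+th)=y'+O(\varepsilon^{l+1})+tb .$$

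The inequalities indexed by $S$ define a half-line of values of $t$, with endpoint $t_0=O(\varepsilon^{l+1})$. For $j\notin S$ we have $y'_j\ge\varepsilon^l$, so $z_j(t_0)>0$. Thus $t_0$ gives an endpoint of the cell at which a variable indexed by $S$ vanishes. This endpoint is inside $S$. ∎

We can now prove the result on which the rest of the paper depends.

**THEOREM 1.** *Assume (H1) and (H2), and let $U$ be a nonempty terminal set. Then there are terminal sets $U=U_1,\dots,U_p$, critical sets $U=S_1\supsetneq\dots\supsetneq S_p$, and orderings $\pi_1,\dots,\pi_p$ such that*

(a) *for $a<p$, the path of $\Gamma_{\pi_a}$ from $U_a$ avoids the cell $\emptyset$ and ends at $U_{a+1}$;*

(b) *the path of $\Gamma_{\pi_p}$ from $U_p$ contains the cell $\emptyset$.*

*In particular, $p\le|U|$.*

*Proof.* By induction. We maintain the following property:

(∗) The set $S_a$ is critical and $\pi_a$ ends with $S_a$. The path of $\Gamma_{\pi_a}$ from $U_a$ arrives in the cell $S_a$ without having passed a simple node inside $S_a$.

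To begin, take $S_1=U_1=U$ and any $\pi_1$ that ends with $U$.

Suppose that (∗) holds. If the path from $U_a$ contains the cell $\emptyset$, put $p=a$ and stop. Otherwise let $U_{a+1}$ be its other end, and let $S_{a+1}$ be the last of its cells whose index set is contained in $S_a$.

By Lemma 2(c), the cell $S_a$ has an endpoint inside $S_a$. By (∗) the path did not enter through this endpoint, so it leaves through it, into a cell indexed by a proper subset of $S_a$. A path does not repeat a cell, and hence $\emptyset\ne S_{a+1}\subsetneq S_a$.

Let $P$ be the part of the path from the cell $S_{a+1}$ onwards. A simple node inside $S_a$ joins two cells indexed by subsets of $S_a$, so every simple node passed by $P$ is outside $S_a$. By Lemma 2(b), $S_{a+1}$ is critical.

Choose $\pi_{a+1}$ to agree with $\pi_a$ outside $S_a$ and to end with $S_{a+1}$. By Lemma 2(a), all the simple nodes passed by $P$ are present in $\Gamma_{\pi_{a+1}}$. The cell $U_{a+1}$ is still a half-line, and no cell has more than two ends. The path of $\Gamma_{\pi_{a+1}}$ from $U_{a+1}$ therefore begins by running through the cells of $P$ in reverse order. It arrives in the cell $S_{a+1}$ having passed no simple node inside $S_a$, and so none inside $S_{a+1}$. This is (∗) for $a+1$.

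The sets $S_a$ are nonempty and strictly decreasing, so the process stops. ∎

Note that the supports $U_a$ need not decrease. It is the sets $S_a$, met along the way, that measure progress.

## 4. COMPOUND NODES

**DEFINITION.** $G$ and $h$ are in *general position* if $h$ together with any $k-1$ columns of $[I,-G]$ is a basis of $\mathbb R^k$.

Equivalently, every square submatrix of $[G,h]$ that meets the last column is nonsingular, so the condition holds for almost all data. If it holds for $M$ and $d$, then it holds for $G$ and $h$ at every node. This is seen by factoring out the columns of the variables that are positive at the node.

For an arc $R$, the *lexical perturbations based at $R$* are the $k!$ vectors $y=C_Ry_\pi$. They correspond to the ordinary lexical rule, started at the basis $R$ with the rows taken in some order.

**THEOREM 2.** *Let LCP$(h,G)$ be nondegenerate, with $G$ and $h$ in general position, and let $U\neq R$ be arcs of the node. Then there are arcs $U=U_1,\dots,U_{p+1}=R$, with*

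$$p\le|U\triangle R|,$$

*such that each two consecutive arcs are paired by a lexical perturbation based at $R$.*

*Proof.* Multiply the equation $w-Gx-th=y$ by $C_R^{-1}$, and interchange the names of $x_i$ and $w_i$ for $i\in R$. This preserves the hypotheses, relabels each cell $V$ as $V\triangle R$, and turns $C_Ry_\pi$ into $y_\pi$. We may thus assume that $R=\emptyset$. Changing the sign of $t$ if necessary, we may also assume that $h>0$.

Next substitute $t=t'-c\,\mathbf 1^Tx$. This replaces $G$ by $G'=G-c\,h\mathbf 1^T$, and we choose $c$ so large that every element of $G'$ is negative. The substitution is an invertible linear change of variables that fixes $x$ and $w$. It therefore preserves the cells, the half-lines and the paths.

General position is preserved too, since only multiples of $h$ have been added to the columns. So (H1) holds for $G'$ and $h$. If $y_i=0$ for some $i$, any solution of LCP$(y,G')$ has $(G'x)_i\ge0$, which forces $x=0$. So (H2) holds.

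Now apply Theorem 1. The cell $\emptyset$ is a half-line, so the last of the $p$ paths ends at $\emptyset=R$. ∎

The bound is sharp for every $k$ and every value of $|U\triangle R|$. Take $G$ and $h$ in general position and close to $-I$ and $\mathbf 1$. Then all $2^k$ sets are terminal, and every cell is a half-line. Each path consists of just two cells, whose index sets differ in one element. At least $|U\triangle R|$ pairings are therefore needed, whatever regular perturbations are used.

Define the *sign* of an arc $V$ to be the sign of $\det G_{VV}$ if $C_V^{-1}h>0$, and the opposite sign if $C_V^{-1}h<0$. The empty determinant is taken to be $1$. Paired arcs have opposite signs, as in Shapley's index theory [10].

To see this, consider a simple node $(V,i)$ at $t=t_0$. On the two cells that meet there we have $w_i=gx_i+\beta(t-t_0)$, where $\beta\neq0$ and $g=\det G_{V\cup\{i\},V\cup\{i\}}/\det G_{VV}$. So $t$ reverses direction exactly when $g<0$. The direction of $t$ multiplied by the sign of $\det G_{VV}$ is therefore constant along a path, and comparing the two ends gives the assertion.

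**COROLLARY.** *Let LCP$(h,G)$ be nondegenerate, with $G$ and $h$ in general position. Suppose that the node has $2m\ge4$ arcs, and fix an arc $R$. If $0<j<m$, then any $j$ arcs of one sign have at least $j+1$ partners in all under the lexical perturbations based at $R$. In particular, every arc has at least two partners.*

*Proof.* Let $X$ be the given set of arcs and $Y$ the set of their partners. Each perturbation maps $X$ injectively into $Y$, and $X\cap Y=\emptyset$. If $|Y|=j$, each perturbation maps $X$ onto $Y$. Then no chain of pairings leaves $X\cup Y$, which contains only $2j<2m$ arcs. This contradicts Theorem 2. ∎

For Broyden's node with four arcs, the primary ray thus has two possible partners, and at least one of them leads to a solution. In general position a successful lexical perturbation always exists.

We next drop general position. At the node all $k$ basic variables of (2) other than $t$ are zero. Any of them that decreases as the entering variable increases is therefore a legitimate choice in the ratio test.

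Accordingly, define a *passage* to be a sequence $V_0,\dots,V_s$ with $V_a=V_{a-1}\triangle\{i_a\}$ and the following two properties. The sets $V_0$ and $V_s$ are terminal. For $0<a<s$, the elements $i_a$ and $i_{a+1}$ of $C_{V_a}^{-1}h$ have opposite signs. Passages are the sequences of pivots by which Lemke's method can cross the node when ties are broken arbitrarily.

**THEOREM 3.** *Let LCP$(h,G)$ be nondegenerate. Then any two distinct arcs $U$ and $R$ are linked by a chain of at most $|U\triangle R|$ passages. If there are $2m\ge4$ arcs and $0<j<m$, then any $j$ arcs of one sign are joined by single passages to at least $j+1$ arcs.*

*Proof.* Move $G$ and $h$ into general position, by so little that no principal minor of $G$ and no element of any $C_V^{-1}h$ changes sign. The arcs, their signs and the passages are unchanged. Every path for the new data gives a passage, because the two variables that vanish at the ends of a bounded cell vary in opposite directions along it. Now apply Theorem 2 and its corollary. ∎

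For perturbations, on the other hand, general position cannot simply be omitted.

**THEOREM 4.** *Let*

$$M=\begin{bmatrix}1&0&0&0\\2&-1&0&0\\-2&2&1&0\\6&-2&-2&-1\end{bmatrix},\qquad d=\mathbf 1,\qquad q=-\mathbf 1 .$$

*Then LCP$(d,M)$ is nondegenerate, and the solution graph has one node and four arcs, two of which lead to solutions of LCP$(q,M)$. Every regular perturbation pairs the primary ray with the arc that leads to no solution. Nevertheless, a passage joins the primary ray to an arc that leads to a solution.*

*Proof.* Each $C_V$ is an integer matrix with determinant $\pm1$ and is congruent to $I$ modulo 2. So every element of $C_V^{-1}d$ is odd, and LCP$(d,M)$ is nondegenerate. Since $q+\vartheta d=(\vartheta-1)d$, the only node is $x=0$, $\vartheta=1$, and there $G=M$ and $h=d$.

Forward substitution shows that LCP$(d,M)$ has the solutions $0$ and $e_4$, and that LCP$(-d,M)$ has the solutions $(1,1,1,0)^T$ and $\mathbf 1$. The arcs are therefore $\emptyset$ and $\{4\}$, on which $\vartheta>1$, and $\{1,2,3\}$ and $\{1,2,3,4\}$, which cross $\vartheta=0$.

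The first two equations of (2) give

$$(x_1+w_1)-(x_2+w_2)=y_1-y_2 .$$

A regular $y$ has $y_1\ne y_2$, since the hyperplane $y_1=y_2$ is spanned by $d$, $e_3$ and $e_4$. If $y_1>y_2$, then $x_1$ and $w_1$ never vanish together, so no cell on the path from $\emptyset$ contains the index 1. If $y_2>y_1$, the same is true of the index 2. In either case $\emptyset$ is paired with $\{4\}$.

Finally, consider the sequence $\emptyset,\ \{1\},\ \{1,3\},\ \{1,3,4\},\ \{1,2,3,4\}$. For the three intermediate sets, $C_V^{-1}d$ is respectively

$$(-1,-1,3,-5)^T,\qquad(-1,-1,-3,1)^T,\qquad(-1,-1,-3,1)^T .$$

The relevant pairs of elements are $(1,3)$, $(3,4)$ and $(4,2)$, and each pair has opposite signs. So the sequence is a passage. ∎

## 5. RESTARTING LEMKE'S ALGORITHM

A matrix $M$ is *strictly semimonotone* if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i>0$. The class includes the P-matrices and the strictly copositive matrices.

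A *run* with covering vector $d>0$ follows the solutions of LCP$(q+\vartheta d,M)$ through $\vartheta>0$ until $\vartheta=0$. In a sequence of *consecutive* runs, the first starts on the primary ray. Each later one starts, with a new $d$, by raising $\vartheta$ from zero at the solution just found.

**THEOREM 5.** *Let $M$ be strictly semimonotone of order $n$, and suppose that $q$ is not a combination of fewer than $n$ columns of $[I,-M]$. Then every solution of LCP$(q,M)$ with $r\ge1$ positive elements is found by at most $r$ consecutive runs whose covering vectors are of the form (3).*

*Proof.* Take $G=M$ and $h=q$, so that (H1) is the assumption on $q$. Strict semimonotonicity implies that LCP$(y,M)$ has only the zero solution for every $y\ge0$, which gives (H2). It also shows that only the cell $\emptyset$ of $\Gamma_\pi$ meets $t=0$. Since $y_\pi>0$, that cell meets $t=0$ in its relative interior.

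Dividing by $\vartheta$ and putting $t=1/\vartheta$ identifies the solutions of LCP$(q+\vartheta y_\pi,M)$, $\vartheta>0$, with the part $t>0$ of $\Gamma_\pi$. The solutions of LCP$(q,M)$ correspond to the ends at $t=+\infty$. The primary ray corresponds to the part $t>0$ of the cell $\emptyset$.

Apply Theorem 1 to the support $U$ of the given solution. A path that starts at $t=+\infty$ stays in $t>0$ at least until it enters the cell $\emptyset$. By induction, each of the first $p-1$ paths lies in $t>0$ and joins two solutions of LCP$(q,M)$. The last path leads from $U_p$ through $t>0$ to the primary ray. Reversing these paths, and taking them in the opposite order, gives $p\le r$ consecutive runs that end at the given solution. ∎

**COROLLARY.** *Under the hypotheses of Theorem 5, LCP$(q,M)$ has a unique solution if and only if Lemke's algorithm, started on the primary ray, returns the same solution for all $n!$ covering vectors (3).*

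*Proof.* If $q\ge0$, then zero is the only solution, so assume otherwise. All solutions are then nonzero. Suppose that every first run returns the same solution. A second run from that solution, with any vector (3), merely retraces a first run to the primary ray. By Theorem 5 there is no other solution. The converse is clear. ∎

The bound in Theorem 5 is sharp. Let $M=2\cdot\mathbf 1\mathbf 1^T-I$ and $q=-\mathbf 1$. Each nonempty $V$ supports a nondegenerate solution, with $x_i=1/(2|V|-1)$ for $i\in V$. This remains true when $q$ is moved slightly so as to satisfy (H1). Every cell other than $\emptyset$ is then a half-line, so each run with a regular covering vector changes the support by just one index.

Among matrices with nonzero principal minors, the class of matrices in Theorem 5 cannot be enlarged.

**THEOREM 6.** *Suppose that $M$ has no zero principal minor and is not strictly semimonotone. Then, for all $q$ in some nonempty open set, LCP$(q,M)$ has a solution that no sequence of consecutive runs can find.*

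*Proof.* There is a nonzero $x\ge0$, with support $S$, such that $M_{SS}x_S\le0$. Subtracting a small positive multiple of $M_{SS}^{-1}\mathbf 1$ from $x_S$ makes this inequality strict and keeps $x_S>0$. Put $q_S=-M_{SS}x_S$, and take the other elements of $q$ large. Then $q>0$ and $x$ is a nonzero nondegenerate solution. Such a solution persists for all nearby $q$.

For every $d>0$, the zero vector is a nondegenerate solution of LCP$(q+\vartheta d,M)$ for all $\vartheta\ge0$. So no run ever leaves $x=0$. ∎

We turn finally to a bimatrix game with $m\times n$ payoff matrices $A$ and $B$, which may be taken to be positive. Put

$$G=-\begin{bmatrix}0&A\\B^T&0\end{bmatrix},\qquad h=\mathbf 1 .$$

Then LCP$(-h,G)$ has no solution. The solutions of LCP$(h,G)$ are the *artificial equilibrium* $0$ and the suitably scaled equilibria of the game [9, 11].

We call the paths of (2) *Lemke paths*. After rescaling, those for $y=-e_j$ are the Lemke–Howson paths with missing label $j$. For general $y$ they are paths of the global Newton method [7] for the symmetric game with matrix $-G$.

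**THEOREM 7.** *Let $A,B>0$. Suppose that $\mathbf 1\in\mathbb R^m$ is not a combination of fewer than $m$ columns of $[I,A]$, and that $\mathbf 1\in\mathbb R^n$ is not a combination of fewer than $n$ columns of $[I,B^T]$. (This holds for almost all games.) Then every equilibrium in which each player uses $r$ strategies is linked to the artificial equilibrium by a chain of at most $r$ Lemke paths, with vectors $y$ of the form (3).*

*Proof.* Each column of $[I,-G]$ is supported in one of the two blocks, so the hypothesis gives (H1).

Let $S$ be critical. It contains strategies of both players, since otherwise $G_{SS}=0$. It contains equally many of each, since $G_{SS}$ is nonsingular.

If $y$ vanishes on $S$, then $y_i=y_j=0$ for some row strategy $i$ and some column strategy $j$. A solution of LCP$(y,G)$ then has $(Gx)_i\ge0$ and $(Gx)_j\ge0$. As $A$ and $B$ are positive, both blocks of $x$ vanish. The same argument applies to $y=0$, so (H2) holds.

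Apply Theorem 1 to the support of the equilibrium. The sizes $|S_a|$ are even, positive and strictly decreasing from $2r$, so $p\le r$. The cell $\emptyset$ is a half-line, so the last path ends at the artificial equilibrium. ∎

## 6. CONCLUSIONS AND FURTHER OUTLOOK

In general position a compound node always offers a choice. Lexical perturbations alone connect all its arcs, and the distance between two arcs is at most the distance between their supports. For nondegenerate data that are not in general position, perturbing $q$ can be strictly weaker than breaking ties. It may lead to ray termination for every regular perturbation, although another choice of pivots finds a solution.

For strictly semimonotone problems and bimatrix games with generic data, the consequence is that restarting Lemke's method with all lexical vectors, from every solution found, yields every solution.

Our bounds count runs, not pivots. The orderings in Theorem 1 depend on the solution sought, so we have not obtained an efficient method of enumeration. It would be useful to know how far the family of $n!$ orderings can be reduced without losing connectivity.

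Two further questions remain. We do not know whether the bound of Theorem 7 is attained by generic games for every $r$. Nor do we know which bipartite graphs, among those allowed by Theorem 2 and its corollary, actually occur as the graph of pairings at a node.
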